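\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\renewcommand{\O}{\Omega}
\newcommand{\disc}{{\mathcal D}}
\newcommand{\mesh}{{\mathcal T}}
\newcommand{\Proj}{{\mathcal P}_{\!\mesh}}
\newcommand{\Uh}{\mathcal U_h}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\bu}{\overline u}
\newcommand{\by}{\overline y}
\newcommand{\bp}{\overline p}
\newcommand{\bz}{\overline z}
\newcommand{\tu}{\widetilde u}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\def\assum#1{{\rm\textbf{(A#1)}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Sharp limits for the pure Neumann control problem]{Sharp limits for the active set algorithm and the post-processed control in the pure Neumann control problem}
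\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Droniou, Nataraj and Shylaja introduced a modified active set algorithm and a post-processed control for the pure Neumann control problem with box and zero average constraints. They left open the convergence of the algorithm and the role of its parameter $\rho$. On a domain of unit measure, and under an explicit lower bound on the control cost $\alpha$, we prove that it converges for all bounds, data and initial guesses if and only if $(1+2\alpha)^{-1/2}\le\rho<1$. Below this window and for symmetric bounds, an open set of data makes it oscillate from the zero initial guess on every sufficiently accurate discretisation. Inside the window, convergence to a non-degenerate solution is only linear for almost every initial guess. For second order schemes, under regularity assumptions that are uniform in the control bounds, we also show that the post-processed control approximates the optimal control with order exactly $3/2$, rather than $2$, uniformly in these bounds.
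\end{abstract}

\maketitle

\section{Introduction}

Let $\O\subset\R^d$ ($d\le3$) be a bounded connected Lipschitz polytope with $|\O|=1$. We study the control problem
\begin{subequations}\label{model}
\begin{align}
&\min_{u\in\Uad}\ \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\quad\mbox{subject to}\\
&-{\rm div}(A\nabla y)=u+f\ \mbox{ in }\O,\qquad A\nabla y\cdot\mathbf n=0\ \mbox{ on }\partial\O,\qquad My=0.
\end{align}
\end{subequations}
The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\O)$, $Mv$ is the average of $v$ over $\O$, and $\alpha>0$. The matrix field $A$ is measurable, symmetric, bounded and uniformly elliptic. The data $f,y_d$ lie in $L^2_\star(\O)=\{v\in L^2(\O):Mv=0\}$, and
\[
\Uad=\{u\in L^2_\star(\O):a\le u\le b\},\qquad -\infty\le a<0<b\le+\infty.
\]

Droniou, Nataraj and Shylaja \cite{DNS} approximate \eqref{model} by the gradient discretisation method (GDM), with piecewise constant controls. They handle the constraint $Mu=0$ through a non-linear normalisation of the discrete adjoint, which they use in two ways.

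First, it leads to a modified active set algorithm with a penalty parameter $\rho>0$. In their tests this algorithm usually stops after a few steps for $\rho=10^{-4}$ or $10^{-2}$, and failures are reported for $\rho=1$. Its convergence and its dependence on $\rho$ are left open \cite[Remarks 4.1 and 4.2]{DNS}. Second, the normalisation defines a post-processed control $\tu_h$. This control is $\mathcal O(h^2)$ close to a mesh-dependent function $\tu$, but the distance from $\tu$ to the optimal control $\bu$ is only shown to be $\mathcal O(h)$.

We determine how far both constructions can be taken. The results are as follows.
\begin{itemize}
\item Under the lower bound \assum{1} on $\alpha$, the algorithm converges for all bounds, data and initial guesses exactly when
\begin{equation}\label{window}
(1+2\alpha)^{-1/2}\le\rho<1
\end{equation}
(Theorem \ref{th:window}). The end points depend neither on the scheme nor on the mesh. The values used in \cite{DNS} are far below this window.
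\item Below the window, for any $\alpha$ and finite bounds $a=-b$, there is an open set of data on which the algorithm fails from the zero initial guess, for every sufficiently accurate discretisation. After the second step, the control jumps from one bound to the other on at least half of $\O$ at each iteration. Theorem \ref{th:osc} also treats unequal bounds, with a smaller threshold.
\item Inside the window and under \assum{1}, convergence to a non-degenerate solution is exactly linear for almost every initial guess, with an explicit factor larger than $1/3$ (Theorem \ref{th:rate}). Thus no fixed $\rho$ combines global convergence with the speed seen in \cite{DNS}.
\item For second order schemes and under the regularity assumption \assum{3},
\[
\|\tu_h-\bu\|\le C\frac{h^2}{\sqrt{h+\ell}},\qquad\ell=\min(1,-a,b),
\]
and examples attain this bound for small $\ell$, down to $\ell$ of order $h$ (Theorems \ref{th:upper} and \ref{th:lower}). The order is therefore $2$ for fixed bounds, and exactly $3/2$ uniformly in the bounds.
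\end{itemize}

For box constraints alone, the primal-dual active set strategy converges globally when $\alpha$ is large enough \cite{BIK,KR}; see \cite{H} for two-sided bounds. It is a semismooth Newton method \cite{HIK}, and its mesh dependence for other classes of problems is examined in \cite{PH}. Line searches on the dual functional make it converge for all $\alpha$ \cite{HV,W}. We borrow this functional, although we have no line search and do not show that it decreases at each step. With an additional mass constraint, local convergence was proved for Allen--Cahn problems in \cite{BGSS}. Without a state equation, the discrete problem is a continuous quadratic knapsack problem, for which Newton's method on the multiplier is known to cycle unless it is safeguarded \cite{CMS}. Theorem \ref{th:osc} makes a scalar cycle of this kind attracting and embeds it in the control problem. We know of no earlier convergence analysis of the algorithm of \cite{DNS}.

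Post-processing is due to Meyer and R\"osch \cite{MR}. For finite elements with Dirichlet conditions and no integral constraint, \cite[Theorem 3.5]{DNS1} bounds the true error by $Ch^2$ under similar regularity assumptions, with $C$ independent of $a<0<b$. Theorem \ref{th:lower} shows that this does not extend to \eqref{model}.

Section \ref{sec:gdm} recalls what we need from the GDM. Section \ref{sec:main} describes the scheme and the algorithm, and states the results. Section \ref{sec:ex} contains examples, including a comparison with the tests of \cite{DNS}. The theorems are proved in an appendix, Section \ref{sec:app}.

\medskip

We close the introduction with the optimality conditions. Write $Qv=v-Mv$ and $P(s)=\min(b,\max(a,s))$. For $F\in L^2(\O)$, let $GF$ be the weak solution with zero average of the homogeneous Neumann problem with source $QF$. By \cite[Lemmas 3.9 and 3.10]{DNS}, the optimal state, adjoint and control are characterised by
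\begin{equation}\label{kkt}
\by=G(\bu+f),\qquad Q\bp=G(\by-y_d),\qquad\bu=P(\phi),\qquad M\bu=0,
\end{equation}
where $\phi=-\alpha^{-1}\bp+\overline c$ for some $\overline c\in\R$.

\begin{remark}[Measure of the domain]
If $|\O|\ne1$, dividing the Lebesgue measure by $|\O|$ brings us back to the present setting, with $\rho$ replaced by $\rho/|\O|$.
\end{remark}

\section{GDM for the Neumann problem}\label{sec:gdm}

We use the following notion from \cite[Definition 2.1]{DNS}; see \cite{GDM} for the general theory.

\begin{definition}[Gradient discretisation]
A gradient discretisation (GD) $\disc$ consists of a finite dimensional space $X_\disc$ and linear maps $\Pi_\disc:X_\disc\to L^2(\O)$ and $\nabla_\disc:X_\disc\to L^2(\O)^d$ with two properties: $(\|\nabla_\disc v\|^2+|M\Pi_\disc v|^2)^{1/2}$ is a norm, and some $1_\disc\in X_\disc$ satisfies $\Pi_\disc1_\disc=1$ and $\nabla_\disc1_\disc=0$.
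\end{definition}

Set $a_\disc(v,w)=(A\nabla_\disc v,\nabla_\disc w)$ and $X_{\disc,\star}=\{v\in X_\disc:M\Pi_\disc v=0\}$. For $F\in L^2(\O)$ define $G_\disc F=\Pi_\disc\psi_\disc$, where $\psi_\disc\in X_{\disc,\star}$ solves
\[
a_\disc(\psi_\disc,v)=(F,\Pi_\disc v)\qquad\forall v\in X_{\disc,\star}.
\]
Both $G$ and $G_\disc$ are self-adjoint and non-negative on $L^2(\O)$, and vanish on constants. Operator norms are taken in $L^2(\O)$. The operator $G$ is compact, its kernel consists of the constants, and it maps $L^2(\O)$ boundedly into $H^1(\O)$. Since $d\le3$, it is also bounded into $L^\infty(\O)$, by the De Giorgi--Stampacchia estimate (see e.g.\ \cite{N}). By duality,
\begin{equation}\label{L1}
\|GF\|\le C\|F\|_{L^1(\O)}\qquad\forall F\in L^2(\O).
\end{equation}

\begin{remark}[Standard schemes]\label{rem:schemes}
For conforming methods, $\|G_\disc\|\le\|G\|$. If $\O$ is convex, $A$ is Lipschitz continuous and the meshes are regular, then $\|G-G_\disc\|=\mathcal O(h)$ for the classical low order GDs, including hybrid mimetic mixed schemes \cite[Theorem 2.3 and Remark 2.4]{DNS}. For conforming and non-conforming $\mathbb P_1$ finite elements, the usual duality argument improves this to $\mathcal O(h^2)$.
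\end{remark}

\section{The discrete control problem and main results}\label{sec:main}

\subsection{The scheme and the modified active set algorithm}

Let $\mesh$ be a polytopal mesh of $\O$ with largest cell diameter $h$. Let $\Uh$ be the space of piecewise constant functions on $\mesh$, and $\Proj$ the orthogonal projection on $\Uh$. The discrete optimal control $\bu_h$ minimises
\[
\tfrac12\|G_\disc(u+f)-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\mbox{over }\Uad\cap\Uh.
\]
The discrete adjoint $\bp_\disc$ satisfies $Q\Pi_\disc\bp_\disc=G_\disc(G_\disc(\bu_h+f)-y_d)$. Put $\phi_\disc=-\alpha^{-1}\Pi_\disc\bp_\disc$. As in \cite[Lemma 3.10]{DNS}, the free constant in $\bp_\disc$ is chosen so that
\begin{equation}\label{normal}
MP(\Proj\phi_\disc)=0,\quad\mbox{and then}\quad\bu_h=P(\Proj\phi_\disc).
\end{equation}
Define
\[
T=\alpha^{-1}\Proj G_\disc^2\Proj,\qquad g=\alpha^{-1}\Proj G_\disc(y_d-G_\disc f).
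\]
The operator $T$ is self-adjoint and non-negative, $T1=0$ and $Mg=0$. The functions $\Proj\phi_\disc$ allowed by \eqref{normal} form the set
\[
Z=\{z\in\Uh:\ Qz=g-TP(z),\ MP(z)=0\}.
\]
Indeed, if $z\in Z$, then $u=P(z)$ satisfies $(u+Tu-g,v-u)\ge0$ for all $v\in\Uad\cap\Uh$, so that $P(z)=\bu_h$.

The algorithm of \cite[Section 4.1]{DNS}, in its final linearised form, starts from $z^0\in\Uh$. Given $z^n$, it finds $(y^{n+1},p^{n+1},u^{n+1})\in X_\disc^2\times\Uh$ such that, for all $v\in X_\disc$,
\begin{equation}\label{algo}
\begin{aligned}
&a_\disc(y^{n+1},v)+\rho\,(M\Pi_\disc y^{n+1})\,M\Pi_\disc v=(u^{n+1}+f,\Pi_\disc v),\\
&a_\disc(v,p^{n+1})+\rho\big[M\Pi_\disc p^{n+1}+\alpha Mz^n+MP(z^n)\big]M\Pi_\disc v\\
&\hspace{14em}=(\Pi_\disc y^{n+1}-y_d,\Pi_\disc v),\\
&u^{n+1}=a\mbox{ where }z^n<a,\quad u^{n+1}=b\mbox{ where }z^n>b,\quad u^{n+1}=z^{n+1}\mbox{ elsewhere},
\end{aligned}
\end{equation}
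with $z^{n+1}=\Proj(-\alpha^{-1}\Pi_\disc p^{n+1})$. In the notation of \cite{DNS}, $z^n=\Proj(u_h^n+\mu_h^n)$: the active sets are read from cell averages, so that the controls remain in $\Uh$. The tests in \cite{DNS} start from $z^0=0$. We assume that all integrals are computed exactly.

\begin{lemma}[Reduced form]\label{lem:red}
Let $\chi_n$ be the characteristic function of $\{a\le z^n\le b\}$, and put $\zeta^n=z^{n+1}-z^n$ and $m_n=M\zeta^n$. For $\rho>0$, \eqref{algo} is equivalent to the following uniquely solvable system for $(u^{n+1},z^{n+1})\in\Uh^2$:
\begin{subequations}\label{red}
\begin{align}
u^{n+1}&=P(z^n)+\chi_n\zeta^n,\label{red.a}\\
Qz^{n+1}&=g-Tu^{n+1},\label{red.b}\\
Mu^{n+1}&=\rho^2\big(MP(z^n)-\alpha m_n\big).\label{red.c}
\end{align}
\end{subequations}
For $\rho=0$, \eqref{red} is still uniquely solvable if $\chi_n\ne0$.
\end{lemma}

\begin{proof}
The last line of \eqref{algo} is \eqref{red.a}, and test functions in $X_{\disc,\star}$ give \eqref{red.b}. The test function $1_\disc$ gives
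\[
\rho M\Pi_\disc y^{n+1}=Mu^{n+1},\qquad\rho\big(MP(z^n)-\alpha m_n\big)=M\Pi_\disc y^{n+1},
\]
hence \eqref{red.c}. Since $X_\disc=X_{\disc,\star}\oplus\R1_\disc$, these steps can be reversed.

The system \eqref{red} is linear and square. A solution of the homogeneous system satisfies $u=\chi_nz$, $Qz=-Tu$ and $Mu=-\alpha\rho^2Mz$. Hence $\|u\|^2=(u,z)=-(Tu,u)-\alpha\rho^2(Mz)^2$. Thus $u=0$, and $z$ is a constant with $\rho z=0$ and $\chi_nz=0$.
\end{proof}

For $\rho=0$ we take \eqref{red} as the definition. This is the usual primal-dual active set strategy, with $Mu=0$ imposed exactly at each step. For all $\rho\ge0$, \eqref{red.a} and \eqref{red.c} give
\begin{equation}\label{mean}
\alpha\rho^2m_n+M(\chi_n\zeta^n)=-(1-\rho^2)MP(z^n).
\end{equation}
If $\rho>0$ and every cell is active, this reads
\begin{equation}\label{defL}
m_n=-L\,MP(z^n),\qquad L=\frac{1-\rho^2}{\alpha\rho^2}.
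\end{equation}
The window \eqref{window} is the condition $0<L\le2$.

\subsection{Convergence and failure of the algorithm}

The convergence results use the following assumption.
\begin{itemize}
\item[\assum{1}] [\emph{Size of the control cost}] $\displaystyle\|G_\disc\|^2\le\frac{4\alpha^2}{1+8\alpha}$.
\end{itemize}
It involves no mesh regularity. We do not claim that its constant is optimal, but Subsection \ref{ex:small} shows that some restriction on $\alpha$ is necessary.

\begin{theorem}[Window of global convergence]\label{th:window}
Let $\disc$ be a GD, $\mesh$ a mesh and $\rho>0$.
\begin{enumerate}
\item If \assum{1} and \eqref{window} hold then, for all bounds, data and initial guesses, $u^n\to\bu_h$, $z^{n+1}-z^n\to0$ and ${\rm dist}(z^n,Z)\to0$.
\item If \eqref{window} fails, $a=-b$ is finite and the data are small enough, then there is a non-empty open set of initial guesses for which every $u^n$, $n\ge1$, is one of the constant functions $\pm b$. In particular, $\|u^n-\bu_h\|\ge b$ for all $n\ge1$.
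\end{enumerate}
\end{theorem}

The initial guesses in the second statement are far from the solution. The next theorem shows that, for small $\rho$, neither the standard initial guess nor mesh refinement prevents failure. It holds for every $\alpha>0$, however large.

\begin{theorem}[Oscillation from the zero initial guess]\label{th:osc}
Let $a,b$ be finite, and let
\[
\gamma=\frac{\min(-a,b)}{b-a},\qquad0\le\rho_0<\Big(1+\frac\alpha\gamma\Big)^{-1/2}.
\]
There exist $\delta>0$ and a non-empty open set $\mathcal V\subset L^2_\star(\O)^2$ with the following property. If $(f,y_d)\in\mathcal V$, $\rho\ge0$ and
\[
|\rho-\rho_0|+h+\|G-G_\disc\|\le\delta,
\]
then the iterates starting from $z^0=0$ are well defined, and
\[
\big|\{|u^{n+1}-u^n|=b-a\}\big|\ge\gamma\qquad\forall n\ge2.
\]
\end{theorem}

\begin{remark}
The set $\mathcal V$, being open, contains smooth data. Taking $\rho_0=0$ gives data on which all sufficiently small parameters fail, including $\rho=0$. If $a=-b$, then $\gamma=1/2$ and the theorem covers the whole range below \eqref{window}. For a given pair with $a\ne-b$, we do not decide what happens when $(1+\alpha/\gamma)^{-1/2}\le\rho<(1+2\alpha)^{-1/2}$.
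\end{remark}

We call the discrete solution \emph{non-degenerate} if some $\bz\in Z$ takes neither of the values $a,b$, and the set $\{a<\bz<b\}$ has measure $\Theta>0$. Let $\chi$ be the characteristic function of this set.

\begin{theorem}[Exact rate]\label{th:rate}
Let $\rho>0$ and let the discrete solution be non-degenerate. Then $\theta=M(\chi(I+T\chi)^{-1}1)$ is well defined and belongs to $(0,\Theta]$. Set
\[
q=\frac{\rho^2(\alpha+\theta)}{\alpha\rho^2+\theta}.
\]
\begin{enumerate}
\item If $u^n\to\bu_h$, then $u^{n+1}-\bu_h=q\,(u^n-\bu_h)$ for all large $n$.
\item Under \assum{1}, for almost every $z^0\in\Uh$ we have $u^n\ne\bu_h$ for all $n\ge1$.
\end{enumerate}
Consequently, under \assum{1} and for almost every $z^0$, the controls do not converge to $\bu_h$ if $\rho\ge1$, while in the window \eqref{window} they converge exactly linearly, with
\begin{equation}\label{qlow}
q\ge\Big(1+\frac{2\alpha\Theta}{\alpha+\Theta}\Big)^{-1}>\frac1{1+2\Theta}\ge\frac13.
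\end{equation}
\end{theorem}

\subsection{The true error of the post-processed control}

With the normalisation \eqref{normal}, the two post-processed controls of \cite{DNS} are, for finite elements,
\begin{equation}\label{pp}
\tu_h=P(\phi_\disc),\qquad\tu=P(\phi+c),\quad\mbox{where }c=M(\phi_\disc-\phi).
\end{equation}
The super-convergence theorems of \cite{DNS} estimate $\tu_h-\tu$. To estimate $\tu_h-\bu$ we make the following assumptions, for some $\Lambda>0$.
\begin{itemize}
\item[\assum{2}] [\emph{Second order scheme}] The cells are convex, $h\le1$ and $\|G-G_\disc\|\le\Lambda h^2$.
\item[\assum{3}] [\emph{Regular solution}] $\|f\|+\|y_d\|+\|\nabla\phi\|_{L^\infty(\O)}\le\Lambda$ and, for each $t\in\R$, the cells on which $\phi-t$ takes both signs have total measure at most $\Lambda h$.
\end{itemize}
The last condition is a version of the usual assumption on the active set \cite{MR,DNS}. We impose it at every level $t$ because the bounds are allowed to vary.

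\begin{theorem}[Upper bound]\label{th:upper}
Under \assum{2} and \assum{3}, there is $C$ depending only on $\O$, $A$, $\alpha$ and $\Lambda$ such that
\[
\|\tu_h-\bu\|\le C\frac{h^2}{\sqrt{h+\ell}},\qquad\ell=\min(1,-a,b).
\]
\end{theorem}

For the lower bound, let $\O=(0,1)^2$ and $A={\rm Id}$. Let $N$ be even and $k=1/N$. Divide $\O$ into squares of side $k$ and cut each one along a diagonal, so that $h=\sqrt2k$. For $\omega\in\{k/2,3k/2,5k/2,\dots\}$ with $\omega\le1/8$, put
\[
\psi(x)=-\cos(\pi x_1),\qquad\beta=\sin(\pi\omega),\qquad\mu=M\min(\beta,\psi^+),
\]
and define
\begin{equation}\label{example}
a=-\mu,\qquad b=\beta-\mu,\qquad f=-P(\psi-\mu),\qquad y_d=\alpha\pi^2\psi.
\end{equation}

\begin{theorem}[Lower bound]\label{th:lower}
The bounds in \eqref{example} satisfy $\omega/2\le-a\le b\le3\omega$. The solution is $\by=0$, $\bp=-\alpha\psi$, $\bu=P(\psi-\mu)$, and \assum{3} holds with a constant depending only on $\alpha$. There are $\omega_0,c_0>0$, depending only on $\alpha$ and $\Lambda$, such that every GD satisfying \assum{2} on this mesh gives
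\[
\|\tu_h-\bu\|\ge c_0\frac{h^2}{\sqrt\omega}\qquad\mbox{whenever }\omega\le\omega_0.
\]
For $\omega=k/2\le\omega_0$, the error is at least $c_0h^{3/2}$.
\end{theorem}

In this example $f$, $y_d$ and $\bu$ are bounded in $W^{1,\infty}(\O)$ independently of $\omega$, and $\by$ and $\bp$ are fixed smooth functions. Hence $\tu$ cannot be replaced by $\bu$ in \cite[Theorem 3.6]{DNS}, for conforming or non-conforming $\mathbb P_1$ elements. Solving the state and adjoint equations more accurately does not help.

\begin{remark}[Recovering the second order]
The loss comes from imposing \eqref{normal} on cell averages. Choose instead $c''$ such that $MP(\phi_\disc+c'')=0$. Then $P(\phi_\disc+c'')$ and $\bu$ are the $L^2(\O)$ projections on $\Uad$ of $Q\phi_\disc$ and $Q\phi$. Under \assum{2} and \assum{3}, estimate \eqref{split} below shows that their distance is $\mathcal O(h^2)$, uniformly in $a$ and $b$.
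\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The tests of Droniou, Nataraj and Shylaja}

The tests in \cite[Section 4.2]{DNS} have $\O=(0,1)^2$, $\alpha=1$, and $A={\rm Id}$ or $100\,{\rm Id}$. Assumption \assum{1} becomes $\|G_\disc\|\le2/3$, while $\|G\|\le\pi^{-2}$. By Remark \ref{rem:schemes}, \assum{1} holds on every mesh for conforming elements, and on fine regular meshes for the other schemes. The window is $1/\sqrt3\le\rho<1$, and \eqref{qlow} gives $q\ge1/2$ there.

For $\rho=10^{-4}$, on the other hand, $q\le2\cdot10^{-8}/\theta$. This accounts for the fast convergence once the active sets have been found. The same parameter gives $L=10^8-1$. For $a=-1$ and $b=1$, the proof of Theorem \ref{th:window}(2) then shows that every constant initial guess with
\[
1+\|g\|_{L^\infty(\O)}<z^0<10^8-2-\|g\|_{L^\infty(\O)}
\]
produces the controls $1,-1,1,-1,\dots$

\subsection{Quadrature and the value $\rho=1$}

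Suppose that quadrature gives $f$ and $y_d$ the numerical averages $f_a$ and $y_{d,a}$. Testing with $1_\disc$ as in Lemma \ref{lem:red} shows that a fixed point of \eqref{algo} satisfies
\[
(1-\rho^2)Mu=\rho\,y_{d,a}-f_a.
\]
For $\rho=1$ there is therefore no fixed point unless $f_a=y_{d,a}$. This is consistent with \cite{DNS}, where failure at $\rho=1$ is reported for tests in which $f_a$ is well above rounding error. For their third test, the authors report convergence only when $\rho\le10^{-1}$, without listing the values tried. With exact integration, Theorem \ref{th:window} gives convergence throughout $[1/\sqrt3,1)$.

\subsection{A small control cost}\label{ex:small}

Take $f=y_d=0$, $a=-1$ and $b=1$, and assume that
\[
\alpha<\min_{K\in\mesh}\frac{\|G_\disc\one_K\|^2}{|K|}.
\]
Then no $\rho>0$ gives global convergence. For $\rho\ge1$ this is Theorem \ref{th:window}(2). For $\rho<1$, let $B=T+\frac L2M$, and let $u$ maximise $(Bu,u)$ among the functions in $\Uh$ with values $\pm1$. Changing the sign of $u$ on one cell $K$ cannot increase $(Bu,u)$, so
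\[
u\,Bu\ge\frac{(B\one_K,\one_K)}{|K|}>1\quad\mbox{on }K.
\]
If $z^0=Bu$, every cell is active and $P(z^0)=u$. Relations \eqref{red.b} and \eqref{defL} then give $z^1=-Bu$ and $z^2=Bu$.

\section{Appendix}\label{sec:app}

We shall use the following observation. If $\chi$ is a characteristic function and $(I+T\chi)e=\xi$, then taking the product with $\chi e$ gives
\begin{equation}\label{resolvent}
\|\chi e\|^2\le(\xi,\chi e),\qquad\mbox{hence}\qquad\|\chi e\|\le\|\xi\|,\quad\|e\|\le(1+\|T\|)\|\xi\|.
\end{equation}
In particular, $I+T\chi$ is invertible on $\Uh$ if $\chi\in\Uh$.

\begin{proof}[Proof of Theorem \ref{th:window}]
We begin with (2). Write $g_\infty=\|g\|_{L^\infty(\O)}$. If $\pm z^n>b$ on $\O$, then \eqref{red} and \eqref{defL} give
\[
u^{n+1}=\pm b,\qquad z^{n+1}=g+Mz^n\mp Lb.
\]
If $\rho\ge1$ then $L\le0$, and any $z^0>b+g_\infty$ gives $u^n=b$ for all $n\ge1$. If $\rho<(1+2\alpha)^{-1/2}$ then $L>2$. For data such that $g_\infty<(L/2-1)b$, take any $z^0>b$ with
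\[
b+g_\infty<Mz^0<(L-1)b-g_\infty.
\]
Then $z^1<-b$, $z^2>b$ and $Mz^2=Mz^0$, so the controls alternate between $b$ and $-b$. In both cases $\|u^n-\bu_h\|\ge|Mu^n|=b$.

We now prove (1). Set
\[
\tau=\frac{4\alpha}{1+8\alpha},\qquad\kappa=\frac{\rho^2}{1-\rho^2},\qquad s=\kappa\alpha-\frac12.
\]
The assumptions give $\|T\|\le\tau$ and $s\ge0$. Put
\[
w^n=Q\zeta^n,\qquad\eta^n=\zeta^n-\big(P(z^{n+1})-P(z^n)\big).
\]
By \eqref{red}, for $n\ge1$,
\begin{equation}\label{wm}
w^n=-T(u^{n+1}-u^n),\qquad Mu^{n+1}=-\kappa\big(\alpha m_n+M(\chi_n\zeta^n)\big).
\end{equation}

\textbf{Step 1}: an energy inequality.

Let $\varphi(t)=\int_0^tP(r)\,{\rm d}r$. This function is non-negative, and tends to $+\infty$ as $|t|\to\infty$. For $n\ge1$, define
\[
\Phi_n=M\varphi(z^n)+\tfrac12(Tu^n,u^n).
\]
The function $j(t)=t^2/2-\varphi(t)$ is convex, and $j'(t)=t-P(t)$ is $1$-Lipschitz. Therefore
\[
j(t')\ge j(t)+j'(t)(t'-t)+\tfrac12\big(j'(t')-j'(t)\big)^2,
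\]
which yields
\[
M\varphi(z^{n+1})-M\varphi(z^n)\le(P(z^n),\zeta^n)+\tfrac12\|\zeta^n\|^2-\tfrac12\|\eta^n\|^2.
\]
Since $\|Tv\|^2\le\tau(Tv,v)$ for all $v$, \eqref{wm} gives
\[
\tfrac12(Tu^{n+1},u^{n+1})-\tfrac12(Tu^n,u^n)\le-(w^n,u^{n+1})-\tfrac1{2\tau}\|w^n\|^2.
\]
By \eqref{red.a} and \eqref{wm},
\begin{align*}
(P(z^n),\zeta^n)-(w^n,u^{n+1})&=m_nMu^{n+1}-\|\chi_n\zeta^n\|^2\\
&\le-\kappa\alpha m_n^2+\tfrac\kappa4\|w^n\|^2-\|\chi_n\zeta^n\|^2,
\end{align*}
where we used the pointwise bound $m_n\zeta^n=m_n(m_n+w^n)\ge-(w^n)^2/4$. Combine these three inequalities, and use
\[
\|\zeta^n\|^2=m_n^2+\|w^n\|^2,\qquad\frac1{2\tau}=1+\frac1{8\alpha},\qquad\frac\kappa4=\frac1{8\alpha}+\frac s{4\alpha}.
\]
The result is
\begin{equation}\label{energy}
\Phi_n-\Phi_{n+1}\ge\|\chi_n\zeta^n\|^2+\tfrac12\|\eta^n\|^2+\tfrac12\|w^n\|^2+s\Big(m_n^2-\frac{\|w^n\|^2}{4\alpha}\Big).
\end{equation}

\textbf{Step 2}: summation.

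The last term in \eqref{energy} has no obvious sign, so we bound its partial sums. For $n\ge1$,
\[
u^{n+1}-u^n=\big[P(z^n)-P(z^{n-1})-\chi_{n-1}\zeta^{n-1}\big]+\chi_n\zeta^n.
\]
On each cell, $P(z^n)-P(z^{n-1})=t\zeta^{n-1}$ for some $t\in[0,1]$. The bracket is therefore at most $|\zeta^{n-1}|$ in absolute value, and
\[
\|w^n\|^2\le2\tau^2\big(\|\zeta^{n-1}\|^2+\|\zeta^n\|^2\big).
\]
Summing, and using $1/(4\tau^2)\ge1+1/(4\alpha)$, we find
\[
\Big(1+\frac1{4\alpha}\Big)\sum_{n=1}^N\|w^n\|^2\le\frac12\|\zeta^0\|^2+\sum_{n=1}^N\big(m_n^2+\|w^n\|^2\big).
\]
Thus $\sum_{n=1}^N(m_n^2-\|w^n\|^2/(4\alpha))\ge-\|\zeta^0\|^2/2$, and \eqref{energy} gives
\[
\Phi_{N+1}+\sum_{n=1}^N\Big(\|\chi_n\zeta^n\|^2+\tfrac12\|\eta^n\|^2+\tfrac12\|w^n\|^2\Big)\le\Phi_1+\frac s2\|\zeta^0\|^2.
\]
As $\Uh$ is finite dimensional, $(z^n)$ is bounded and
\begin{equation}\label{tozero}
\chi_n\zeta^n\to0,\qquad\eta^n\to0,\qquad w^n\to0\quad\mbox{uniformly on }\O.
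\end{equation}
If $s>0$, summing \eqref{energy} once more shows that $\sum m_n^2<\infty$, so $m_n\to0$.

\textbf{Step 3}: the end point $s=0$.

In this case \eqref{red.a} and \eqref{wm} give
\begin{equation}\label{endpoint}
MP(z^n)=-\tfrac12m_n-(1+\kappa)M(\chi_n\zeta^n).
\end{equation}
Since $MP(z^{n+1})-MP(z^n)=m_n-M\eta^n$, it follows from \eqref{tozero} that $m_{n+1}+m_n\to0$. Suppose that $m_n\not\to0$. Then there are $\epsilon>0$ and arbitrarily large $n$ such that
\[
m_n\le-\epsilon,\qquad m_{n+1}\ge\epsilon,\qquad m_{n+2}\le-\epsilon.
\]
Let $i$ be a large index with $m_i\le-\epsilon$. By \eqref{tozero}, $\zeta^i\le-\epsilon/2$ on $\O$, and hence $\chi_i=0$. No cell has $z^i<a$, because $\eta^i=\zeta^i$ on such a cell. So $z^i>b$ on $\O$, and \eqref{endpoint} gives $m_i=-2b$. In the same way, $m_i\ge\epsilon$ implies $z^i<a$ on $\O$ and $m_i=-2a$.

Both bounds are thus finite, and $m_{n+1}-m_n=2(b-a)$. However, $z^n>b$, $z^{n+1}<a$ and $z^{n+2}>b$ imply $-m_n>b-a$ and $m_{n+1}>b-a$. This contradiction shows that $m_n\to0$.

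\textbf{Step 4}: conclusion.

We have proved that $\zeta^n\to0$. By \eqref{red.a} and \eqref{mean}, $u^{n+1}-P(z^n)\to0$ and $MP(z^n)\to0$. Together with \eqref{red.b}, this shows that every cluster point of the bounded sequence $(z^n)$ lies in $Z$. Since $P(z)=\bu_h$ on $Z$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:osc}]
The iteration is invariant under a common scaling of the data, bounds and iterates, and under a change of sign that exchanges the bounds. We may thus assume that $a=-\gamma$ and $b=1-\gamma$, with $\gamma\le1/2$.

\textbf{Step 1}: an attracting scalar cycle.

For $0<\nu\le\gamma/10$, set
\[
\sigma=\gamma-(1+\gamma)\nu,\qquad\lambda=\frac{1-\rho_0^2}{\alpha\rho_0^2+\nu},\qquad\Delta=\lambda\sigma.
\]
The assumption on $\rho_0$ means that $(1-\rho_0^2)\gamma>\alpha\rho_0^2$. We can therefore fix $\nu$ so small that $\Delta>1$. Consider the following weights $\mu_i$ and values $s_i$. The last two columns give positions relative to $[a,b]$.
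\[
\begin{array}{c|c|c|c|c}
i&\mu_i&s_i&\mbox{position of }s_i&\mbox{position of }s_i+\Delta\\\hline
1&\nu&s_1&\mbox{above}&\mbox{above}\\
2&\nu&0&\mbox{inside}&\mbox{above}\\
3&2\sigma-\nu&a-(\Delta-1)/2&\mbox{below}&\mbox{above}\\
4&\nu&-\Delta&\mbox{below}&\mbox{inside}\\
5&1-2\gamma+2\gamma\nu&-\Delta-1&\mbox{below}&\mbox{below}
\end{array}
\]
The weights are positive with sum $1$, and $\mu_3\ge2\gamma-4\nu>\gamma$. We define $s_1$ by $\sum\mu_is_i=0$. Then $\nu s_1\ge(1-2\nu)\gamma$, so that $s_1>b$ as indicated.

Fix $r\in(0,1]$ such that all the numbers $s_i$ and $s_i+\Delta$ are at distance more than $2r$ from $\{a,b\}$. For $|t|\le r$, the function $\Gamma(c)=\sum\mu_iP(s_i+c)$ satisfies
\[
\Gamma(t)=-\sigma+\nu t,\qquad\Gamma(\Delta+t)=\sigma+\nu t.
\]
Hence, with $q_0=1-\lambda\nu\in[0,1)$, the map $F(c)=c-\lambda\Gamma(c)$ satisfies
\begin{equation}\label{scalar}
F(t)=\Delta+q_0t,\qquad F(\Delta+t)=q_0t\qquad(|t|\le r).
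\end{equation}

\textbf{Step 2}: choice of the data.

Let $\eps\in(0,1)$, to be fixed in Step 3. Below, $C$ depends only on $\O$, $A$, $\alpha$ and the numbers of Step 1.

Take an auxiliary mesh, and split each of its cells into five measurable parts in the proportions $\mu_i$. This gives a partition $(E_i)$ of $\O$ with $|E_i|=\mu_i$. As the auxiliary mesh is refined, $\one_{E_i}$ converges weakly to the constant $\mu_i$. Since $G$ is compact and $G1=0$, we can fix the partition so that $\|G\one_{E_i}\|\le\eps^2$ for all $i$. Let $g_0=\sum s_i\one_{E_i}\in L^2_\star(\O)$.

The range of $G$ is dense in $L^2_\star(\O)$. There is therefore an open ball $\mathcal V\subset L^2_\star(\O)^2$ on which
\[
\|\alpha^{-1}G(y_d-Gf)-g_0\|<\eps^2/2.
\]
By compactness, $\|G\Proj-G\|=\|\Proj G-G\|\to0$ as $h\to0$. For $\delta$ small enough, the hypotheses of the theorem thus imply
\[
|\rho-\rho_0|\le\eps^2,\qquad\|g-g_0\|\le\eps^2,\qquad\|G_\disc\Proj-G\|\le\eps^2.
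\]
It follows that $\|Tv\|\le C(\|Gv\|+\eps^2\|v\|)$ for all $v\in L^2(\O)$. Using \eqref{L1}, we obtain
\begin{equation}\label{Tsmall}
\|T\|\le C,\qquad\|T\one_{E_i}\|\le C\eps^2,\qquad\|Tv\|\le C\big(\|v\|_{L^1(\O)}+\eps^2\|v\|\big).
\end{equation}

\textbf{Step 3}: the iterates stay near the cycle.

Write $z^n=g_0+c_n+e^n$ with $c_n=Mz^n$. Let $c_n^\star=0$ for odd $n$ and $c_n^\star=\Delta$ for even $n$. We claim that, if $\eps$ is small enough,
\begin{equation}\label{induction}
\|e^n\|\le\eps,\qquad|c_n-c_n^\star|\le r\qquad\forall n\ge1.
\end{equation}
Since $z^0=0$, we have $u^1=z^1$, and \eqref{red.c} gives $c_1=0$. Then $(I+T)e^1=g-g_0-Tg_0$, so $\|e^1\|\le C\eps^2\le\eps$.

Assume \eqref{induction} at rank $n$. The set $B_n=\{|e^n|>r\}$ has measure at most $\eps^2/r^2$. Outside $B_n$, the functions $z^n$ and $g_0+c_n^\star$ have the same position relative to $[a,b]$. Let $E=E_2$ if $n$ is odd and $E=E_4$ if $n$ is even. Then $\chi_n=\one_E$ outside $B_n$, and $|M\chi_n-\nu|\le C\eps^2$. In particular $\chi_n\ne0$, so the next iterate exists even if $\rho=0$.

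Since $u^{n+1}=(1-\chi_n)P(z^n)+\chi_nz^{n+1}$, we can write
\[
u^{n+1}=U+R+\chi_ne^{n+1},\qquad U=(1-\one_E)P(g_0+c_n^\star)+\one_E\,(g_0+c_{n+1}).
\]
Here $U$ is constant on each $E_i$, $R$ vanishes outside $B_n$, and $|U|+|R|\le C(1+|c_{n+1}|)$. Equation \eqref{red.b} becomes
\[
(I+T\chi_n)e^{n+1}=g-g_0-T(U+R).
\]
By \eqref{resolvent} and \eqref{Tsmall},
\[
\|e^{n+1}\|\le C\eps^2(1+|c_{n+1}|).
\]
Next, insert $\zeta^n=c_{n+1}-c_n+e^{n+1}-e^n$ in \eqref{mean}, and use $|MP(z^n)-\Gamma(c_n)|\le\eps$. After division by $\alpha\rho_0^2+\nu$, this gives
\[
|c_{n+1}-F(c_n)|\le C\eps(1+|c_{n+1}|).
\]
For small $\eps$ we first deduce that $|c_{n+1}|\le C$. Then, by \eqref{scalar},
\[
\|e^{n+1}\|\le C\eps^2\le\eps,\qquad|c_{n+1}-c_{n+1}^\star|\le q_0r+C\eps\le r.
\]
The conditions imposed on $\eps$ do not depend on $n$, so \eqref{induction} is proved.

On $E_3\setminus B_n$, the control $u^{n+1}$ equals $a$ for odd $n$ and $b$ for even $n$. For $n\ge2$ we thus have $|u^{n+1}-u^n|=b-a$ on $E_3\setminus(B_{n-1}\cup B_n)$. This set has measure at least $\mu_3-2\eps^2/r^2$, which exceeds $\gamma$ for small $\eps$.
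\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Let $v=(I+T\chi)^{-1}1$. By \eqref{resolvent},
\[
\|\chi v\|^2\le\theta\le\sqrt\Theta\,\|\chi v\|.
\]
If $\chi v$ were zero, we would have $v=1$ and $\chi=0$. Hence $0<\theta\le\Theta$.

\textbf{Step 1}: proof of (1).

If $u^n\to\bu_h$, then $Qz^n\to Q\bz$ by \eqref{red.b}. On a cell where $\chi=1$ we have $a<u^n<b$ for large $n$, so $z^n=u^n$ there. Hence $z^n\to\bz$. The same argument shows that
\begin{equation}\label{hit}
u^n=\bu_h\quad\Longrightarrow\quad z^n=\bz.
\end{equation}
Put $e^n=z^n-\bz$ and $t_n=Me^n$. For large $n$, $z^n$ and $\bz$ have the same active sets, so
\[
P(z^n)-\bu_h=\chi e^n,\qquad u^{n+1}-\bu_h=\chi e^{n+1}.
\]
Equation \eqref{red.b} gives $(I+T\chi)e^{n+1}=t_{n+1}$, that is, $e^{n+1}=t_{n+1}v$. For large $n$, \eqref{red.c} then reads
\[
\theta t_{n+1}=\rho^2\big(\theta t_n-\alpha(t_{n+1}-t_n)\big).
\]
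Thus $t_{n+1}=qt_n$, which proves (1).

\textbf{Step 2}: proof of (2).

Let $\sigma_n=\alpha Mz^n+MP(z^n)$, so that \eqref{red.c} reads
\[
Mu^{n+1}+\alpha\rho^2Mz^{n+1}=\rho^2\sigma_n.
\]
Fix $z\in\Uh$ and $N\ge1$. Consider two runs, started from $z+c$ and $z+c'$ with $c>c'$, for which the sets $\{z^n<a\}$ and $\{z^n>b\}$ agree when $0\le n\le N$. Denote the difference between the runs by $[\,\cdot\,]$. We have $[\sigma_0]>0$.

Let $n<N$ and $v_n=(I+T\chi_n)^{-1}1$. By \eqref{resolvent}, $M(\chi_nv_n)\ge0$ and $\|v_n-1\|\le\|T\|$. As in Step 1, $[z^{n+1}]=tv_n$ with $t=M[z^{n+1}]$, and
\[
t=\frac{\rho^2[\sigma_n]}{\alpha\rho^2+M(\chi_nv_n)},\qquad[\sigma_{n+1}]=t\big(\alpha+M(\chi_{n+1}v_n)\big).
\]
Pointwise, $v_n\ge-(v_n-1)^2/4$. Moreover, \assum{1} gives $\|T\|\le\min(1/2,4\alpha)$. Therefore
\[
M(\chi_{n+1}v_n)\ge-\|T\|^2/4\ge-\alpha/2.
\]
By induction $[\sigma_N]>0$, so the two runs cannot both satisfy $z^N=\bz$.

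There are countably many finite sequences of active sets. By \eqref{hit}, only countably many points of the line $z+\R1$ lead to $u^n=\bu_h$ for some $n$. The set of all such initial guesses is measurable, since the iteration map is piecewise affine. It is negligible by Fubini's theorem.

\textbf{Step 3}: conclusion.

We have
\[
\frac1q=1+(\rho^{-2}-1)\frac{\theta}{\alpha+\theta}.
\]
If $\rho\ge1$ then $q\ge1$, and (1) and (2) exclude convergence for almost every $z^0$. Under \eqref{window}, $0<\rho^{-2}-1\le2\alpha$, and \eqref{qlow} follows from $\theta\le\Theta\le1$.
\end{proof}

In the last two proofs, $X\lesssim Y$ means that $X\le CY$ with $C$ depending only on $\O$, $A$, $\alpha$ and $\Lambda$. We shall use the inequality
\begin{equation}\label{firm}
(P(s)-P(t))^2\le(P(s)-P(t))(s-t)\qquad\forall s,t\in\R.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:upper}]
\textbf{Step 1}: the adjoint, up to a constant.

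This step follows \cite{MR,DNS}, except that we shift the comparison control to make it admissible. Let $t\in\R$. The functions $\Proj P(\phi+t)$ and $P(\Proj\phi+t)$ agree on each cell where $\phi+t$ crosses neither bound. On the other cells they differ by at most $\Lambda h$. By \assum{3},
\begin{equation}\label{bias}
\|\Proj P(\phi+t)-P(\Proj\phi+t)\|_{L^1(\O)}\le2\Lambda^2h^2.
\end{equation}
Choose $c'$ such that $\widehat u=P(\Proj\phi+c')$ has zero average. The function $\widehat u-P(\Proj\phi)$ has a constant sign, so its $L^1(\O)$ norm equals $|MP(\Proj\phi)|$. Since $M\bu=0$, two uses of \eqref{bias} with $t=0$ give $\|\widehat u-\Proj\bu\|_{L^1(\O)}\lesssim h^2$.

For $F\in L^2(\O)$, the Poincar\'e inequality on convex cells gives
\[
|(\bu-\Proj\bu,GF)|=|(\bu-\Proj\bu,GF-\Proj GF)|\lesssim h^2\|F\|.
\]
Together with \eqref{L1}, these estimates show that $\|G(\widehat u-\bu)\|\lesssim h^2$. Also $\|\widehat u\|\lesssim1$, because $\widehat u$ has zero average and its oscillation is at most that of $\phi$.

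Let $H(u)=\alpha^{-1}G_\disc(y_d-G_\disc(u+f))$, so that $Q\phi_\disc=H(\bu_h)$. From \eqref{kkt} and \assum{2} we obtain $\|H(\widehat u)-Q\phi\|\lesssim h^2$. The function $\bu_h-\widehat u$ is piecewise constant with zero average. By \eqref{firm} and the monotonicity of $-H$,
\[
\|\bu_h-\widehat u\|^2\le(\bu_h-\widehat u,H(\bu_h)-Q\phi)\le(\bu_h-\widehat u,H(\widehat u)-Q\phi).
\]
Hence $\|\bu_h-\widehat u\|\lesssim h^2$ and, with $c$ as in \eqref{pp},
\begin{equation}\label{split}
\phi_\disc=\phi+c+e,\qquad Me=0,\qquad\|\tu_h-\tu\|\le\|e\|\lesssim h^2.
\end{equation}

\textbf{Step 2}: the uniform bound.

Let $\Gamma(t)=MP(\phi+t)$. This function is non-decreasing and $\Gamma(0)=0$. By \eqref{normal}, \eqref{bias} and \eqref{split}, $|\Gamma(c)|\lesssim h^2$. By symmetry we may assume that $c\ge0$. Then \eqref{firm} gives
\begin{equation}\label{shift}
\|\tu-P(\phi+t)\|^2\le(c-t)\Gamma(c)\lesssim(c-t)h^2\qquad(0\le t\le c).
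\end{equation}
Take $t=(c-\Lambda h)^+$. If $t>0$, then $\phi+t\le\Proj\phi+c$. By \eqref{normal}, $v=P(\phi+t+\Proj e)$ then satisfies $Mv\le0$, and
\[
\|v-\bu\|^2\le(v-\bu,t+\Proj e)\le\|v-\bu\|\,\|e\|.
\]
So $\|P(\phi+t)-\bu\|\le2\|e\|$, which also holds if $t=0$. With \eqref{shift}, we obtain $\|\tu-\bu\|\lesssim h^{3/2}$. This proves the theorem if $\ell\le\max(h,2\Gamma(c))$.

\textbf{Step 3}: the case $\ell>\max(h,2\Gamma(c))$.

For $t\in[0,c]$, let $\Theta(t)=|\{a<\phi+t<b\}|$. Since $0\le\Gamma(t)\le\ell/2$, the Poincar\'e--Wirtinger inequality in $L^1(\O)$ gives
\[
(1-\Theta(t))\frac\ell2\le\|P(\phi+t)-\Gamma(t)\|_{L^1(\O)}\lesssim\|\nabla P(\phi+t)\|_{L^1(\O)}\lesssim\Theta(t).
\]
As $\ell\le1$, it follows that $\ell\lesssim\Theta(t)$. Thus
\[
c\,\ell\lesssim\int_0^c\Theta(t)\,{\rm d}t=\Gamma(c)\lesssim h^2.
\]
Estimate \eqref{shift} with $t=0$ yields $\|\tu-\bu\|\lesssim h^2/\sqrt\ell$, and \eqref{split} completes the proof.
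\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\textbf{Step 1}: the exact solution.

The function $\min(\beta,\psi^+)$ vanishes for $x_1\le1/2$ and equals $\beta$ for $x_1\ge1/2+\omega$. Hence $\beta/4\le\mu\le\beta/2$. Since $2\omega\le\beta\le\pi\omega$, the stated inequalities for $a$ and $b$ follow.

With $\phi=\psi-\mu$, the function $P(\phi)=\min(\beta,\psi^+)-\mu$ has zero average. As $G\psi=\pi^{-2}\psi$, the stated triplet satisfies \eqref{kkt}. Each level of $\phi$ is crossed in at most one column of squares, which gives \assum{3}. In particular, \eqref{split} holds.

\textbf{Step 2}: cell averaging creates mass.

We have $\min(\beta,s^+)=s^+-(s-\beta)^+$. The level $\psi=0$ is a mesh line, so $M(\Proj\psi)^+=M\psi^+$. Therefore
\begin{align*}
MP(\Proj\phi)&=M(\psi-\beta)^+-M(\Proj\psi-\beta)^+\\
&=\sum_{K\in\mesh}\min\Big(\int_K(\psi-\beta)^+,\int_K(\beta-\psi)^+\Big).
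\end{align*}
The level $\psi=\beta$ is the middle line of a column of squares. This column lies in $\{1/2\le x_1\le3/4\}$, where $\partial_1\psi\ge1$. Each of its $2N$ triangles contains, on either side of that line, a set of area at least $k^2/32$ on which $|\psi-\beta|\ge k/4$. Hence
\begin{equation}\label{mass}
MP(\Proj\phi)\ge2N\,\frac{k^3}{128}=\frac{h^2}{128}.
\end{equation}

\textbf{Step 3}: removing this mass requires a large shift.

Let $c_\star=h^2/(3072\,\omega)$. Since $h^2\le8\omega^2$, we have $c_\star\le\omega/2\le\beta/4$. We claim that $|c|\ge c_\star$ if $\omega$ is small. To prove it, we may assume that $|c|\le\omega$.

Let $\Sigma=\{{\rm dist}(\Proj\phi,[a,b])\le2\omega\}$. On $\Sigma$ we have $|\psi|\le\beta+2\omega+\pi k\le12\omega$. Since $|\{|\psi|\le s\}|\le s$ for all $s\ge0$, it follows that $|\Sigma|\le12\omega$.

The function $|P(\Proj\phi+c+\Proj e)-P(\Proj\phi)|$ is at most $|c|+|\Proj e|$ on $\Sigma$. Outside $\Sigma$ it is at most $(|\Proj e|-\omega)^+\le|\Proj e|^2/\omega$. By \eqref{normal}, \eqref{split} and \eqref{mass},
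\[
\frac{h^2}{128}\le12\omega|c|+\sqrt{12\omega}\,\|e\|+\frac{\|e\|^2}\omega\le12\omega|c|+Ch^2\sqrt\omega.
\]
The claim follows as soon as $C\sqrt\omega\le1/256$.

\textbf{Step 4}: conclusion.

The set $\{\beta/4\le\psi\le3\beta/4\}$ has measure at least $\beta/(2\pi)\ge\omega/\pi$. On this set, $\phi$ lies in $[a+\beta/4,b-\beta/4]$, so $|P(\phi+c)-P(\phi)|\ge c_\star$. By \eqref{split},
\[
\|\tu_h-\bu\|\ge\|\tu-\bu\|-\|e\|\ge\frac{h^2}{3072\sqrt{\pi\omega}}-Ch^2.
\]
For $\omega\le\omega_0$ with $\omega_0$ small enough, the last term is at most half of the preceding one, and the theorem is proved.
\end{proof}

\end{document}
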